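# Mini-Batch Support Divergences

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial support alignment minimizes a symmetric nearest-neighbor (Chamfer) loss between mini-batches of scalar discriminator outputs. We ask whether the expectation of this loss, minus its two self-terms, is a divergence between distributions. At batch size one it is the energy distance. We prove that on the real line it is a divergence at every batch size, and that intervals and circles are the only geodesic spaces on which it is nonnegative at every batch size. In $\mathbb R^n$, positivity returns when the distance is replaced by the Newtonian potential, whose exponent $2-n$ is the exact threshold among integer powers. As a consequence, the symmetrized nearest-neighbor estimator of Kullback–Leibler divergence has nonnegative expectation at all sample sizes exactly in dimensions one and two. Finally, we show that for a bounded, locally Lipschitz log-density ratio on a connected domain, the large-batch adversarial loss depends to leading order only on the two extreme values of that ratio.

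## 1 Introduction

Tong et al. (2022) compare the supports of two distributions by the symmetric support difference (SSD)

$$\mathcal D_\triangle(p,q)=\mathbb E_{x\sim p}\,d(x,\operatorname{supp}q)+\mathbb E_{x\sim q}\,d(x,\operatorname{supp}p).$$

Their algorithm, Adversarial Support Alignment (ASA), evaluates SSD between mini-batches of scalar discriminator outputs. It uses either absolute distance (ASA-abs) or squared distance (ASA-sq). They report that small batches push the result toward alignment of the full distributions, and they counter this with history buffers.

Their observation suggests an exact question. *Are batches from two different distributions always farther apart, in expected SSD, than the average of the two within-distribution values?* For batches of one point, this is the energy distance inequality, which holds in every Euclidean space. For larger batches the nearest-neighbor minimum makes the question nonlinear, and the answer depends sharply on the geometry. It is positive in the setting of ASA-abs, and negative if the distance is squared or a second coordinate is added.

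We establish the following results, with proofs in Appendix A.

1. In Section 2.1, we write the centered mini-batch SSD as a sum of expected quadratic forms.
2. In Section 2.2, we show that on the line these forms are sums of squares, which gives a divergence at every batch size. We also classify the geodesic spaces on which nonnegativity holds.
3. In Section 3, we extend positivity to every dimension with the Newtonian cost, and show that every larger integer exponent fails.
4. In Section 4, we recover distribution alignment, relaxed alignment and support alignment from the way a single objective depends on the batch size.

## 2 Mini-batch SSD and distribution alignment

**Notation.** Let $(\mathcal X,d)$ be a metric space with open balls $B(x,t)$. The space $\mathbb R^n$ is Euclidean, and $\sigma_n$ is the area of its unit sphere, with $\sigma_1=2$. We use the increasing costs $c_r(t)=t^r/r$ for $r\ne0$ and $c_0(t)=\log t$. A distribution on $\mathbb R^n$ is *regular* if it has a bounded density with compact support. A *divergence* is a nonnegative function of $(p,q)$ that vanishes exactly when $p=q$.

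We work in three settings, in each of which the expectations below converge absolutely:

- finitely supported distributions, with $r>0$;
- distributions on $\mathbb R^n$ with finite first moments, with $r=1$;
- regular distributions, with $r>-n$.

### 2.1 Difference between mini-batches

For independent $X\sim p$ and $Y_1,\dots,Y_m\sim q$, define

$$N_m^r(p,q)=\mathbb E\,c_r\Big(\min_{j\le m}d(X,Y_j)\Big),$$

$$\Delta_m^r(p,q)=N_m^r(p,q)+N_m^r(q,p)-N_m^r(p,p)-N_m^r(q,q).$$

We omit the superscript when $r=1$. The expected SSD between independent batches of size $m$ is $L_m(p,q)=N_m(p,q)+N_m(q,p)$, so

$$L_m(p,q)=\Delta_m(p,q)+\tfrac12L_m(p,p)+\tfrac12L_m(q,q).\tag{1}$$

Thus $\Delta_m$ contains all the interaction between $p$ and $q$, and $\Delta_1$ is the energy distance. When the networks are held fixed, a history buffer simply increases $m$.

For a finite set $S\ne\varnothing$ and a signed measure $h$, put

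$$K_S^r(x,y)=\big(c_r(d(x,S))-c_r(d(x,y))\big)_+,\qquad Q_S^r(h)=\iint K_S^r(x,y)\,h(dx)\,h(dy).$$

For $S=\varnothing$, use $K_\varnothing^r(x,y)=-c_r(d(x,y))$.

**Proposition 2.1.** *Let $S_k$ consist of $k$ samples from $p$ and $m-1-k$ samples from $q$, all independent. Then*

$$\Delta_m^r(p,q)=\sum_{k=0}^{m-1}\mathbb E\,Q_{S_k}^r(p-q).$$

### 2.2 Positivity in one-dimensional space

For a finite nonempty $S\subset\mathbb R$, let $T_S(x)=2x-s$, where $s$ is the point of $S$ nearest to $x$. Between consecutive points of $S$ this is the doubling map, which preserves Lebesgue measure. That fact turns $Q_S$ into a sum of squares.

**Theorem 2.1.** *Let $p,q$ be distributions on $\mathbb R$ with finite first moments, and let $H$ be the difference of their distribution functions. For every finite nonempty $S$,*

$$Q_S(p-q)=\int_{\mathbb R}(H-H\circ T_S)^2\,dx+\frac12\int_{\mathbb R\setminus\operatorname{conv}S}H^2\,dx.\tag{2}$$

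*Consequently, $\Delta_m$ is a divergence for every $m\ge1$, and*

$$m2^{-m}\Delta_1(p,q)\le\Delta_m(p,q)\le2m\,\Delta_1(p,q).\tag{3}$$

By (1), the expected ASA-abs loss is a divergence between the two output distributions, plus a separate penalty on the spread of each. This holds for any fixed discriminator with integrable outputs and any finite buffer.

The inequality $\Delta_1\ge0$ defines the metric spaces of negative type, which include Hilbert spaces, trees and spheres. Allowing all batch sizes leaves far fewer spaces. Recall that a space is *geodesic* if any two points are joined by a *segment*, an isometric copy of a compact interval.

**Theorem 2.2.** *For a geodesic space $\mathcal X$, the following are equivalent.*

1. *For every $m$, we have $\Delta_m(p,q)\ge0$ for all finitely supported $p,q$.*
2. *The same holds for infinitely many $m$.*
3. *$\mathcal X$ is isometric to an interval of $\mathbb R$, possibly degenerate or unbounded, or to a circle with its arc-length metric.*

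No smoothness, completeness or local compactness is assumed. The proof uses the fact that the form (2) nearly vanishes on long sums $\sum_k\mathbf 1_I\circ T_S^k$. A branch leaving the segment interacts with a positive fraction of such a sum, and this interaction makes the form negative.

## 3 Positivity in higher dimensions

On the line, $|x|$ is both the distance and a multiple of the fundamental solution of the Laplacian. The second description is the one that extends: in $\mathbb R^n$ it gives the Newtonian cost $c_{2-n}$.

**Theorem 3.1.** *Let $-n<r\le2-n$. For every $m\ge1$, $\Delta_m^r$ is a divergence on regular distributions in $\mathbb R^n$. Moreover, writing $B=B(x,t)$,*

$$\Delta_m^r(p,q)\ge\frac{n-r}{2\sigma_n}\int_{\mathbb R^n}\int_0^\infty\big(p(B)-q(B)\big)\Big[(1-q(B))^m-(1-p(B))^m\Big]t^{r-n-1}\,dt\,dx.\tag{4}$$

The integrand in (4) is nonnegative. At $r=2-n$, the function $K_S^r(x,\cdot)$ is a multiple of the Green function of the largest ball about $x$ that avoids $S$. Positivity follows once we show that averaging over the boundaries of these balls cannot increase Dirichlet energy. Spherical averages solve a damped wave equation in the radius, and the energy estimate for that equation applies to any $1$-Lipschitz radius function.

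**Theorem 3.2.** *There are regular $p,q$ on $\mathbb R^n$ with $\Delta_m^r(p,q)<0$ in each of the following cases.*

1. *$m\ge2$, and either $r>1$, or $r=1$ and $n\ge2$.*
2. *$m\ge3$ and $r\ge3-n$.*

**Corollary 3.1.** *Fix $m\ge3$ and an integer $r>-n$. Then $\Delta_m^r$ is a divergence on regular distributions in $\mathbb R^n$ if $r\le2-n$, and it takes negative values otherwise. For $n=1$, the same holds for all real $r>-1$ and all $m\ge2$.*

For any fixed $m\ge3$, the common costs behave as follows.

| Cost | Dimensions in which $\Delta_m^r$ is a divergence |
|---|---|
| $d^2$, as in ASA-sq | none |
| $d$, as in ASA-abs | $n=1$ |
| $\log d$ | $n=1,2$ |
| $-1/d$ (integrable for $n\ge2$) | $n=2,3$ |

**Remark 3.1.** Take $m+1$ samples $X_i\sim p$ and $m$ samples $Y_j\sim q$. The nearest-neighbor estimator of Kullback–Leibler divergence (Wang et al., 2009) is then

$$\widehat{\mathrm{KL}}(p\|q)=\frac n{m+1}\sum_i\log\frac{\min_j|X_i-Y_j|}{\min_{j\ne i}|X_i-X_j|}.$$

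Hence $\mathbb E\,\widehat{\mathrm{KL}}(p\|q)+\mathbb E\,\widehat{\mathrm{KL}}(q\|p)=n\Delta_m^0(p,q)$. For $n\le2$ and regular $p\ne q$, this sum is positive at every sample size. For $n\ge3$, it can be negative at every $m\ge3$.

## 4 Spectrum of batch sizes

Let $p,q$ have densities on $\mathbb R^n$. The optimal log-loss discriminator is $f^*=p/(p+q)$, with logit $g^*=\log(p/q)$. Its output is scalar, so Theorem 2.1 applies to the pushforward distributions whatever the dimension of the data.

**Proposition 4.1.**

1. *For every $m$, $\Delta_m(f^*_\sharp p,f^*_\sharp q)$ is a divergence between $p$ and $q$.*
2. *As $m\to\infty$, it converges to $\mathcal D_\triangle(f^*_\sharp p,f^*_\sharp q)$.*

Suppose that each density lies between two positive constants on its support. Then the limit vanishes exactly when $\operatorname{supp}p=\operatorname{supp}q$, by Theorem 2.1 of Tong et al. (2022). So every finite batch size detects distribution alignment, while the limit detects support alignment.

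Between these notions lies relaxed alignment (Wu et al., 2019). In the symmetric form of Tong et al., $p$ and $q$ are $(\beta_1,\beta_2)$-aligned if $p\le(1+\beta_1)q$ and $q\le(1+\beta_2)p$. These tolerances appear in the rate of convergence.

**Theorem 4.1.** *Let $p,q$ be positive on a connected open set $\Omega\subseteq\mathbb R^n$ and zero elsewhere. Suppose that $g^*$ is bounded and locally Lipschitz on $\Omega$. Let $\beta_1,\beta_2$ be the least tolerances for which $p,q$ are aligned, and put $a_i=\log(1+\beta_i)$. Then*

$$\lim_{m\to\infty}m\,L_m(g^*_\sharp p,g^*_\sharp q)=\sinh a_1+\sinh a_2,$$

$$\lim_{m\to\infty}m\,\Delta_m(g^*_\sharp p,g^*_\sharp q)=(\sinh a_1-a_1)+(\sinh a_2-a_2).$$

Neither limit depends on the dimension, or on how much probability lies near the extreme values of $p/q$.

## 5 Related work

**Energy distances and centered losses.** The case $m=1$ is classical. See Székely and Rizzo (2013) for the energy distance, Lyons (2013) for negative type, and Bellemare et al. (2017) for its use in training. Subtracting self-terms from a transport loss appears in Genevay et al. (2018) and Salimans et al. (2018). Feydy et al. (2019) proved positivity for the Sinkhorn divergence and for a related Hausdorff divergence, both built from entropic potentials of the full distributions. The closest question to ours is that of Fatras et al. (2021), who centered mini-batch optimal transport and found an example where it is negative. We know of no earlier positivity theorem for the centered nearest-neighbor loss with $m\ge2$.

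**Truncated kernels and spherical means.** If $d(x,S)$ is replaced by a constant, $K_S^r$ becomes a truncated radial kernel. Positive definiteness of such kernels is well studied (Askey, 1973; Gneiting, 2001). The variable radius changes the answer. For instance, the truncated logarithm is positive definite in $\mathbb R^3$ (Robert and Vargas, 2010), yet $\Delta_m^0$ can be negative there. Our averaging operator is one step of the walk on spheres (Muller, 1956), and Sobolev bounds for related ball averages appear in Kinnunen and Lindqvist (1998). The equation for spherical means (John, 1955) and the energy method that we apply to it are classical.

**Nearest-neighbor statistics.** Empirical SSD is the Chamfer distance, used for point clouds (Fan et al., 2017) and for evaluating generative models (Vashist et al., 2026). Large-sample limits of nearest-neighbor sums are standard (Penrose and Yukich, 2003), and Lemma A.4 is a version of them. What Theorem 4.1 adds is the cancellation of the densities in discriminator space.

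## 6 Conclusion and future work

The scalar outputs and absolute distance of ASA-abs make its centered loss a divergence at every batch size. Among geodesic spaces, nonnegativity at every batch size characterizes intervals and circles. In higher-dimensional Euclidean spaces, the Newtonian cost restores it.

For $n\ge2$ we have not settled the noninteger exponents $2-n<r<3-n$, which include the cost $\sqrt d$ in the plane. Our results also concern expected objectives only, and do not establish convergence of adversarial training.

## A Proofs of the theoretical results

### A.1 Proof of Proposition 2.1

Write $h=p-q$. Let $U_k(x)$ be the expected cost from $x$ to the nearest of $k$ samples from $p$ and $m-k$ samples from $q$. By definition, $\Delta_m^r=\int(U_0-U_m)\,dh$.

The batches defining $U_k$ and $U_{k+1}$ consist of $S_k$ and one further sample, drawn from $q$ and from $p$ respectively. Since $\min(u,v)=u-(u-v)_+$ and $h$ has mass zero,

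$$U_k(x)-U_{k+1}(x)=\mathbb E\int K_{S_k}^r(x,y)\,h(dy).$$

For $m=1$ this follows directly from the definition of $K_\varnothing^r$. Integrate against $h$ and sum over $k$. ∎

All our counterexamples use the following consequence.

**Lemma A.1.** *Let $m\ge2$, and let $S$ consist of $m-1$ independent samples from a finitely supported distribution $\rho$. Suppose that $h$ has mass zero and $\mathbb E\,Q_S^r(h)<0$.*

1. *If $h$ is finitely supported and $r>0$, then $\Delta_m^r(p,q)<0$ for some finitely supported $p,q$.*
2. *If $h$ is a bounded, compactly supported function on $\mathbb R^n$ and $r>-n$, the same holds for some regular $p,q$.*

*Proof.* The value $Q_S^r(h)$ is continuous in the sample points, and bounded when they range over a bounded set. In case 2 we may therefore replace $\rho$ by its convolution with a narrow smooth bump, keeping the strict inequality.

Rescale $h$ so that its positive and negative parts $h^\pm$ are probability measures. Put $p=(1-\tau)\rho+\tau h^+$ and $q=(1-\tau)\rho+\tau h^-$. Proposition 2.1 gives

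$$\Delta_m^r(p,q)=m\tau^2\big(\mathbb E\,Q_S^r(h)+O(\tau)\big),$$

which is negative for small $\tau$. ∎

### A.2 Proof of Theorem 2.1

The moment assumption gives $H\in L^1\cap L^\infty$. Put $h=p-q$, $G(x)=\int_{-\infty}^xH$ and $R(x)=d(x,S)$. Then

$$v(x):=\int K_S(x,y)\,h(dy)=\int_0^{R(x)}h(B(x,t))\,dt=G(x+R(x))+G(x-R(x))-2G(x).$$

The function $v$ is bounded and Lipschitz. Where the nearest point of $S$ is $s$, the two points $x\pm R(x)$ are $s$ and $2x-s$. Hence $v'=2H\circ T_S-2H$ almost everywhere, and integration by parts gives

$$Q_S(h)=2\int H\,(H-H\circ T_S).\tag{5}$$

The map $T_S$ sends each half of a gap of $S$ onto the whole gap, with slope $2$. It also sends each outer half-line onto itself, with slope $2$. Therefore

$$\int(H\circ T_S)^2=\int H^2-\frac12\int_{\mathbb R\setminus\operatorname{conv}S}H^2.$$

Together with (5), this proves (2). By Cauchy–Schwarz it also gives

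$$Q_S(h)\le4\int H^2.\tag{6}$$

The bounds (3) are trivial for $m=1$, so let $m\ge2$. Recall the classical identity $\Delta_1=2\int H^2$. The upper bound follows from (6) and Proposition 2.1.

For the lower bound, let $F_\tau$ be the distribution function of $\tau p+(1-\tau)q$. We use the identity $\sum_{k<m}u^kw^{m-1-k}=m\int_0^1(\tau u+(1-\tau)w)^{m-1}d\tau$. If $x$ is not an atom of $p$ or $q$, it gives

$$\sum_{k<m}\mathbb P(x\notin\operatorname{conv}S_k)=m\int_0^1\big[F_\tau(x)^{m-1}+(1-F_\tau(x))^{m-1}\big]d\tau\ge m2^{2-m}.$$

Keeping only the second term of (2), we obtain $\Delta_m\ge m2^{1-m}\int H^2=m2^{-m}\Delta_1$. ∎

### A.3 Proof of Theorem 2.2

**3 implies 1.** Intervals are covered by Theorem 2.1. On a circle, lift $S$ and $H$ to periodic objects on $\mathbb R$. Since $d(x,S)$ is at most half the circumference, the calculation of A.2 applies over one period. There are no outer half-lines, so $Q_S(h)=\int(H-H\circ T_S)^2\ge0$. For $S=\varnothing$, take $R$ equal to half the circumference. The same calculation then holds with the antipodal map in place of $T_S$.

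**1 implies 2** trivially.

**2 implies 3.** We first note that

$$Q_S(h)\ge0\quad\text{for all finite }S\ne\varnothing\text{ and all finitely supported }h\text{ of mass zero}.\tag{7}$$

Otherwise, take $\rho$ uniform on an offending $S$. A large sample exhausts $S$ with probability tending to one, so Lemma A.1 gives a counterexample for every large $m$.

**Lemma A.2.** *Suppose that a geodesic space satisfies (7). If a point lies outside a segment, none of its nearest points on that segment is interior to the segment.*

*Proof.* Suppose otherwise, and join the point to an interior nearest point. Condition (7) is invariant under rescaling the metric. After restricting and rescaling, we obtain isometric embeddings $\ell:[-2,2]\to\mathcal X$ and $\gamma:[0,2]\to\mathcal X$ with $\gamma(0)=\ell(0)$, such that

$$D(z,t):=d(\ell(z),\gamma(t))\quad\text{satisfies}\quad t\le D(z,t)\le t+|z|,\qquad D(z,0)=|z|.$$

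The function $D$ is $1$-Lipschitz in each variable. Write $D_1,D_2$ for its partial derivatives.

We use three standard facts about Lipschitz maps (Evans and Gariepy, 1992). They are differentiable almost everywhere. Their derivative vanishes almost everywhere on their zero set. In equal dimensions, they send a set of positive measure on which the Jacobian is nonzero to a set of positive measure.

*Step 1: a set of nondegenerate triples.* Let $E$ be the set of

$$(y,x,t)\in(-\tfrac18,0)\times(0,\tfrac18)\times(1,\tfrac32)$$

such that $D$ is differentiable at $(y,t)$ and $(x,t)$, and the following four numbers are positive:

$$\alpha_-=1-D_1(y,t),\quad\alpha_+=1+D_1(x,t),\quad\eta_-=D_2(y,t),\quad\eta_+=D_2(x,t).$$

We show that $|E|>0$. For each $t$, the functions $\alpha_\pm$ take values in $[0,2]$. Each has integral at least $1/8$ over its interval, because $D(\pm\frac18,t)\ge D(0,t)$. So each is positive on a set of measure at least $1/16$.

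For each $z$, we have $\int_0^2(1-D_2(z,t))\,dt\le|z|$, and the integrand is nonnegative. Thus the set $\{(z,t):|z|<\frac18,\ D_2\le0\}$ has area at most $1/64$. Its section at $t$ can have measure at least $1/16$ only for a set of $t$ of measure at most $1/4$. For almost every other $t\in(1,\frac32)$, the section of $E$ has positive area.

*Step 2: excluding coincidences.* On the box of Step 1, define

$$a=y-D(y,t)\in(-2,-1),\qquad b=x+D(x,t)\in(1,2).$$

Call $z$ a *relative* of $x$ if

$$z=b+2^j(x-b)+\theta(b-a)$$

for an integer $j$ and a dyadic rational $\theta$. We claim that almost every triple in $E$ has this property:

> (∗) If a relative $z\ne x$ lies in $[y,x]$, then $z\ne y$ and $D$ is differentiable at $(z,t)$.

There are countably many pairs $(j,\theta)$, so fix one. If $\theta=0$, then either $z=x$ or $|z-x|\ge(b-x)/2>1/2$, and there is nothing to prove.

Let $\theta\ne0$. The map $(y,x,t)\mapsto(z,x,t)$ has Jacobian $-\theta\alpha_-\ne0$ on $E$. Hence only a null subset of $E$ has $(z,t)$ in the nondifferentiability set of $D$. Next, differentiate in the direction

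$$(\eta_-/\alpha_-,\ -\eta_+/\alpha_+,\ 1).$$

Both $a$ and $b$ have derivative zero, while $z-y$ has derivative $-2^j\eta_+/\alpha_+-\eta_-/\alpha_-<0$. So $z=y$ only on a null subset of $E$. This proves the claim.

*Step 3: fixing the endpoints.* Choose $\kappa>0$ and a compact set $E_0\subset E$ of positive measure on which (∗) holds and $\alpha_+,\eta_+\ge\kappa$. The map $(y,x,t)\mapsto(a,b,x)$ has Jacobian $-\alpha_-\eta_+\ne0$ there, so the image of $E_0$ has positive measure.

By Fubini's theorem we may fix $a,b$ and a set $F\subset(0,\frac18)$ of positive measure such that each $x\in F$ belongs to a triple $(y_x,x,t_x)\in E_0$ with these values of $a,b$.

Take $S=\{\ell(a),\ell(b),\gamma(2)\}$. For $z\in[a,b]$ and $t\in[1,2]$, the bound $D\ge t$ gives

$$d(\ell(z),S)=\min(z-a,b-z),\qquad d(\gamma(t),S)=2-t.$$

So on each of these two segments, $Q_S$ is one of the forms studied in A.2. Between the segments we have $K_S(\gamma(t),\ell(z))=0$ and

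$$k(z,t):=K_S(\ell(z),\gamma(t))=\big(\min\{z-D(z,t)-a,\ \ b-z-D(z,t)\}\big)_+.$$

At $t=t_x$, the first entry of the minimum is nondecreasing in $z$ and vanishes at $y_x$ with positive derivative. The second is nonincreasing and vanishes at $x$ with negative derivative. The minimum is therefore positive on $(y_x,x)$ and negative outside $[y_x,x]$. In particular, distinct points $x\in F$ have distinct $t_x$.

*Step 4: two test measures.* Let $T=T_{\{a,b\}}$ on $[a,b]$, and fix an integer $N$. For every $i\ge0$,

$$\int_a^b2^{-i}\,\#(T^{-i}\zeta\cap F)\,d\zeta=|F|.$$

We can therefore choose $\zeta\in(a,b)$, with $(\zeta-a)/(b-a)$ irrational, such that

$$M:=\sum_{i<N}2^{-i}\,\#(T^{-i}\zeta\cap F)\ge\frac{N|F|}{b-a}.$$

The sets $T^{-i}\zeta$ for $i<N$ are disjoint. Let $Z$ be their union. Since $Tz-b\equiv2(z-b)$ modulo $b-a$, every $z\in Z$ is a relative of every $x\in Z\cap F$.

For $z\in T^{-i}\zeta$ put $\varepsilon_z=2^{-i}\varepsilon$, and define

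$$h=\sum_{z\in Z}\big(\delta_{\ell(z)}-\delta_{\ell(z+\varepsilon_z)}\big),\qquad w=\sum_{x\in Z\cap F}\big(\delta_{\gamma(t_x-\varepsilon_x)}-\delta_{\gamma(t_x)}\big).$$

From now on $N$ and $\zeta$ are fixed and $\varepsilon\to0$. With $I=[\zeta,\zeta+\varepsilon)$, the distribution function of $h$ along $\ell$ is $H=\sum_{i<N}\mathbf 1_I\circ T^i$. Thus $H-H\circ T=\mathbf 1_I-\mathbf 1_I\circ T^N$. The distribution function of $w$ along $\gamma$ is the indicator of disjoint intervals of total length $M\varepsilon$. By (2) and (6),

$$Q_S(h)\le2\varepsilon,\qquad Q_S(w)\le4M\varepsilon.$$

*Step 5: their interaction.* The cross term $\iint K_S\,dh\,dw$ is the sum over $z\in Z$ and $x\in Z\cap F$ of

$$k(z,t_x-\varepsilon_x)-k(z,t_x)-k(z+\varepsilon_z,t_x-\varepsilon_x)+k(z+\varepsilon_z,t_x).$$

By (∗) we have $z\ne y_x$, which leaves three cases.

- If $z\notin[y_x,x]$, then $k$ vanishes near $(z,t_x)$ and the term is zero.
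- If $z\in(y_x,x)$, then near $(z,t_x)$ the function $k$ is a function of its first variable minus $D$. By (∗), $D$ is differentiable at that point, so the term is $o(\varepsilon)$.
- If $z=x$, then $k(x+u,t_x+v)=(-\alpha_+u-\eta_+v)_++o(|u|+|v|)$. The term equals $\min(\alpha_+,\eta_+)\varepsilon_x+o(\varepsilon)$.

The cross term is thus at least $\kappa M\varepsilon+o(\varepsilon)$, and

$$Q_S\Big(h-\frac\kappa8w\Big)\le\Big(2-\frac{\kappa^2M}{16}\Big)\varepsilon+o(\varepsilon).$$

Choosing $N$ large and then $\varepsilon$ small contradicts (7). ∎

We now finish the classification. If a point is sufficiently close to an interior point of a segment, its nearest points on that segment are interior. By Lemma A.2 it lies on the segment. So every segment, with its endpoints removed, is open in $\mathcal X$.

Suppose first that every point is interior to a segment. Then $\mathcal X$ is a connected metrizable one-dimensional manifold, locally isometric to $\mathbb R$. It is homeomorphic to a line or a circle. Since the metric is geodesic, parametrization by arc length gives statement 3.

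Suppose instead that some point $o$ is interior to no segment. Let $\gamma_1,\gamma_2:[0,L]\to\mathcal X$ be segments starting at $o$. The set of $s\in(0,L)$ with $\gamma_1(s)=\gamma_2(s)$ is closed in $(0,L)$. It is also open, because $\gamma_1((0,L))$ is open and the distance from $o$ determines the parameter.

If this set were empty, take $s<L/3$ and a segment from $\gamma_1(s)$ to $\gamma_2(s)$. It has length at most $2s$, and it must leave $\gamma_1((0,L))$ through $o$ or $\gamma_1(L)$. The latter is too far away, so $o$ would be interior to it, a contradiction.

Hence all segments from $o$ agree on their common domain. The map $z\mapsto d(o,z)$ is then an isometry onto an interval. ∎

### A.4 Proof of Theorem 3.1

For a function $R\ge0$ on $\mathbb R^n$, let $Q_R^r$ be the form with $R(x)$ in place of $d(x,S)$. Its kernel is

$$K_R^r(x,y)=\int_0^{R(x)}\mathbf 1\{|x-y|<t\}\,t^{r-1}\,dt.\tag{8}$$

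**Lemma A.3.** *Let $R\ge0$ be $1$-Lipschitz, and let $h$ be a bounded function with compact support. Then*

$$\begin{aligned}Q_R^{2-n}(h)\ge{}&\frac1{2\sigma_n}\int_{\{R>0\}}(1-|\nabla R|^2)\,h(B(x,R(x)))^2\,R(x)^{2-2n}\,dx\\&+\frac{n-1}{\sigma_n}\int\!\!\int_0^{R(x)}h(B(x,t))^2\,t^{1-2n}\,dt\,dx.\end{aligned}$$

*Proof.* Both integrands on the right are nonnegative, which allows two reductions. First, we may assume that $R$ has compact support: replace it by $\min\{R,(A-|x|)_+\}$, which agrees with $R$ on any given ball for large $A$. Second, we may assume that $h$ is smooth: mollify it, and use dominated convergence on the left and Fatou's lemma on the right.

Let $\varphi=-\sigma_n^{-1}c_{2-n}(|\cdot|)*h$, so that $-\operatorname{div}\nabla\varphi=h$. Let $u(x,t)$ be the mean of $\varphi$ over the sphere of radius $t$ about $x$. The function $u$ is smooth, with $u(x,0)=\varphi(x)$ and $u_t(x,0)=0$. The divergence theorem and the Euler–Poisson–Darboux equation (John, 1955) give

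$$u_t=-\frac{h(B(x,t))}{\sigma_nt^{n-1}},\qquad u_{tt}+\frac{n-1}tu_t=\operatorname{div}\nabla u.\tag{9}$$

Here and below, $\nabla$ and $\operatorname{div}$ act on $x$.

Put $\psi(x)=u(x,R(x))$. The function $\varphi-\psi$ is Lipschitz with compact support. By (8), (9) and integration by parts,

$$Q_R^{2-n}(h)=\sigma_n\int h\,(\varphi-\psi)=\sigma_n\int\nabla\varphi\cdot\nabla(\varphi-\psi)\ge\frac{\sigma_n}2\int\big(|\nabla\varphi|^2-|\nabla\psi|^2\big).\tag{10}$$

By (9), the energy density $e=u_t^2+|\nabla u|^2$ satisfies

$$2\operatorname{div}(u_t\nabla u)=e_t+2(n-1)u_t^2/t.$$

Consider the compactly supported Lipschitz vector field $V(x)=\int_0^{R(x)}2u_t\nabla u\,dt$. Almost everywhere,

$$\operatorname{div}V=\big[e+2u_t\nabla u\cdot\nabla R\big]_{t=R(x)}-|\nabla\varphi|^2+2(n-1)\int_0^{R(x)}\frac{u_t^2}t\,dt.$$

Since $\nabla\psi=\nabla u+u_t\nabla R$ at $t=R(x)$, the bracket equals $|\nabla\psi|^2+(1-|\nabla R|^2)u_t^2$. The integral of $\operatorname{div}V$ is zero, so

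$$\int\big(|\nabla\varphi|^2-|\nabla\psi|^2\big)=\int(1-|\nabla R|^2)\,u_t(x,R(x))^2\,dx+2(n-1)\int\!\!\int_0^{R(x)}\frac{u_t^2}t\,dt\,dx.$$

Substitute this into (10) and use the first formula in (9). ∎

We next show that, for $-n<r\le2-n$,

$$Q_R^r(h)\ge\frac{n-r}{2\sigma_n}\int\!\!\int_0^{R(x)}h(B(x,t))^2\,t^{r-n-1}\,dt\,dx.\tag{11}$$

For $r=2-n$, this is the second term of Lemma A.3. Otherwise, put $\lambda=2-n-r>0$. Formula (8) gives

$$K_R^r=\int_0^\infty\lambda s^{-\lambda-1}K_{\min(R,s)}^{2-n}\,ds.$$

Fubini's theorem applies because $r>-n$ makes $K_R^r$ locally integrable. Apply Lemma A.3 to $\min(R,s)$. In its first term keep only the set $\{R>s\}$, where the gradient of $\min(R,s)$ vanishes. After integration in $s$, the two terms give the double integral in (11), with coefficients $\lambda/(2\sigma_n)$ and $(n-1)/\sigma_n$. These add up to $(n-r)/(2\sigma_n)$.

Now take $h=p-q$ and $R=d(\cdot,S_k)$. The condition $t\le R(x)$ says that $S_k$ misses $B=B(x,t)$. Moreover,

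$$h(B)\sum_{k<m}(1-p(B))^k(1-q(B))^{m-1-k}=(1-q(B))^m-(1-p(B))^m.$$

Proposition 2.1 and (11) thus prove (4) for $m\ge2$. For $m=1$, we have $Q_\varnothing^r(h)=Q_R^r(h)$ for every sufficiently large constant $R$, because $h$ has mass zero. Let that constant tend to infinity in (11).

If $r<n$ and $\Delta_m^r(p,q)=0$, then (4) gives $p(B)=q(B)$ for almost every ball. By continuity this holds for every ball, so $p=q$. The only remaining case is $n=r=1$, which is covered by Theorem 2.1. ∎

### A.5 Proof of Theorem 3.2 and Corollary 3.1

Let $e$ be the first coordinate vector.

**Statement 1.** Take $S=\{0\}$ and unit vectors $e_j=(\cos\theta_j,\sin\theta_j)$, for distinct $\theta_1,\dots,\theta_k\in[0,\pi/2)$. Set

$$x=e,\qquad x'=(1+\varepsilon)e,\qquad y_j=e+e_j,\qquad y_j'=e+(1+\varepsilon)e_j,$$

$$h=w(\delta_x-\delta_{x'})+\sum_{j=1}^k(\delta_{y_j}-\delta_{y_j'}).$$

Each of the $k+1$ pairs contributes $2c_r(\varepsilon)$ times its squared weight through its interaction with itself. Next, $K_S^r(x,y_j)=K_S^r(x,y_j')=0$, while

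$$K_S^r(x',y_j)=\varepsilon(1+\cos\theta_j)+o(\varepsilon),\qquad K_S^r(x',y_j')=\varepsilon\cos\theta_j+o(\varepsilon).$$

These terms contribute $-w\varepsilon+o(\varepsilon)$ for each $j$.

Finally, $|y_j|>\sqrt2$, which exceeds both $|y_j-x|$ and $|y_j-y_i|$. So the kernel is smooth near $(y_j,x)$ and near $(y_j,y_i)$ for $i\ne j$, and the remaining terms are $O(\varepsilon^2)$. Altogether,

$$Q_S^r(h)=2(w^2+k)c_r(\varepsilon)-wk\varepsilon+o(\varepsilon).$$

For $r=1$, the choice $k=20$, $w=5$ gives $-10\varepsilon+o(\varepsilon)$. For $r>1$, the choice $k=w=1$, $\theta_1=0$ gives $-\varepsilon+o(\varepsilon)$ and uses only points on a line.

Lemma A.1 with $\rho=\delta_0$ gives finitely supported counterexamples for every $m\ge2$. Since $c_r$ is continuous on $[0,\infty)$, convolving them with a narrow bump gives regular ones.

**Statement 2.** By statement 1, we may assume that $3-n\le r<1$. Let $S$ consist of $m-1$ uniform samples from $\{-2e,2e\}$. Both points occur with probability $\pi_m=1-2^{2-m}>0$. By Lemma A.1, it suffices to refute the assumption that $\mathbb E\,Q_S^r(h)\ge0$ for all smooth, compactly supported $h$ of mass zero.

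Put $U=B(0,\frac14)$ and $U'=B(3e,\frac14)$. For each possible $S$, the kernel $K_S^r$ has the following form.

- On $U\times U$, it equals $c_r(d(x,S))-c_r(|x-y|)$.
- On $U\times U'$, it vanishes.
- On $U'\times U$, it vanishes if $2e\in S$. Otherwise it equals $c_r(|x+2e|)-c_r(|x-y|)$, which is smooth there.

Fix probability densities $h_0\in C_c^\infty(U)$ and $h_1\in C_c^\infty(U')$. For $\zeta\in C_c^\infty(U)$ and $\lambda\in\mathbb R$, these formulas give

$$\mathbb E\,Q_S^r(h_0-h_1+\lambda\partial_1\zeta)=C_0+\lambda\int f\,\partial_1\zeta+\lambda^2\mathcal E(\zeta).\tag{12}$$

Here $C_0$ and $f$ do not depend on $\zeta$, and on $U$,

$$f(x)=\pi_m\,c_r\big(d(x,\{-2e,2e\})\big)+\text{a smooth function}.$$

By the Fourier transform of the Riesz and logarithmic kernels (Gelfand and Shilov, 1964),

$$\mathcal E(\zeta)=-\iint c_r(|x-y|)\,\partial_1\zeta(x)\,\partial_1\zeta(y)\,dx\,dy=C_{n,r}\int\xi_1^2|\xi|^{-n-r}|\hat\zeta(\xi)|^2\,d\xi,$$

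with $C_{n,r}>0$. For $|\xi|\ge1$ the weight is at most $|\xi|^{-1}$, since $n+r\ge3$. For $|\xi|\le1$ the weight is integrable, and $|\hat\zeta(\xi)|\le C\|\zeta\|_{H^{-1/2}}$ because $\zeta$ is supported in $U$. Hence $\mathcal E(\zeta)\le C\|\zeta\|_{H^{-1/2}}^2$.

If (12) were nonnegative for every $\lambda$ and $\zeta$, its discriminant would give $|\int\zeta\,\partial_1f|\le C\|\zeta\|_{H^{-1/2}}$. By duality, $\partial_1f\in H^{1/2}_{\mathrm{loc}}(U)$.

However, $\partial_1f$ extends continuously to $\{x_1=0\}$ from each side, with a jump of size $2\pi_mc_r'(2)>0$ at the origin. The squared $H^{1/2}$ seminorm

$$\iint\frac{|\partial_1f(x)-\partial_1f(y)|^2}{|x-y|^{n+1}}\,dx\,dy$$

therefore diverges on every neighborhood of the origin, by comparison with $\int_0^\delta\int_0^\delta(s+t)^{-2}\,ds\,dt$. This is a contradiction.

Corollary 3.1 follows by combining Theorems 3.1 and 3.2. ∎

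### A.6 Proof of Proposition 4.1

By Theorem 2.1, the quantity in statement 1 is nonnegative and vanishes exactly when $f^*_\sharp p=f^*_\sharp q$. In that case $p$ and $q$ give equal mass to $\{f^*>1/2\}=\{p>q\}$, which forces $p=q$. This last argument is from Proposition 4.3 of Tong et al. (2022).

For statement 2, the distance from a fixed point to the nearest of $m$ samples decreases almost surely to its distance from the support. Apply dominated convergence to the four terms of $\Delta_m$. The two self-terms tend to zero. ∎

### A.7 Proof of Theorem 4.1

**Lemma A.4.** *Let $\nu$ be a distribution on a compact interval $J$, and suppose that Lebesgue measure on $J$ is absolutely continuous with respect to $\nu$. For bounded measurable $f$ and independent $Y_0,\dots,Y_m\sim\nu$,*

$$m\,\mathbb E\Big[f(Y_0)\min_{1\le j\le m}|Y_0-Y_j|\Big]\longrightarrow\frac12\int_Jf(t)\,dt.$$

*Proof.* Let $\Psi$ be the quantile function of $\nu$, and let $w=dt/d\nu$. Then

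$$\Psi(u)-\min J=\int_0^uw(\Psi(s))\,ds.$$

Indeed, $[0,u]$ lies between the sets $\{\Psi<\Psi(u)\}$ and $\{\Psi\le\Psi(u)\}$, and the integral of $w\circ\Psi$ over either set equals the left side.

Let $U_0,\dots,U_m$ be independent and uniform on $[0,1]$. For $0\le\theta\in L^1[0,1]$, define

$$\Lambda_m(\theta)=m\,\mathbb E\Big[f(\Psi(U_0))\min_{1\le j\le m}\Big|\int_{U_0}^{U_j}\theta\Big|\Big].$$

The expression in the lemma is $\Lambda_m(w\circ\Psi)$.

The minimum is attained at a neighbor of $U_0$ in the ordered sample. Each gap is adjacent to two sample points, so exchangeability gives

$$|\Lambda_m(\theta)-\Lambda_m(\tilde\theta)|\le2\|f\|_\infty\|\theta-\tilde\theta\|_1.\tag{13}$$

Suppose that $\theta$ is continuous, and condition on $U_0=u\in(0,1)$. The two adjacent gaps, multiplied by $m$, converge in law to independent standard exponential variables. Their minimum exceeds $s$ with probability at most $e^{-s}$, uniformly in $u$ and $m$. Hence

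$$\Lambda_m(\theta)\longrightarrow\frac12\int_0^1f(\Psi(u))\,\theta(u)\,du.$$

By (13), this limit holds for every nonnegative $\theta\in L^1$. For $\theta=w\circ\Psi$ it equals $\frac12\int fw\,d\nu=\frac12\int_Jf$. ∎

Let $\mu=g^*_\sharp p$ and $\nu=g^*_\sharp q$. Since $\Omega$ is connected, the closure of $g^*(\Omega)$ is $J=[-a_2,a_1]$. The identity $p=e^{g^*}q$ gives $\mu(dt)=e^t\nu(dt)$, so $\mu$ and $\nu$ have the same null sets.

We check the hypothesis of Lemma A.4. Let $A\subset J$ be a Borel set with $\nu(A)=0$. Then $(g^*)^{-1}(A)$ is Lebesgue-null, so it meets almost every axis-parallel line in a null set. A locally Lipschitz function of one variable maps null sets to null sets. Hence $A$ has null intersection with the image under $g^*$ of any segment of such a line contained in $\Omega$.

The continuous function $x\mapsto|A\cap(-\infty,g^*(x)]|$ is therefore constant on these segments, and by continuity on all axis-parallel segments in $\Omega$. Since $\Omega$ is connected, the function is constant, and so $|A|=0$.

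Apply Lemma A.4 to $\nu$ with $f=e^t$ and $f=1$, and to $\mu$ with $f=e^{-t}$ and $f=1$. This gives

$$mL_m(\mu,\nu)\to\int_{-a_2}^{a_1}\cosh t\,dt,\qquad m\Delta_m(\mu,\nu)\to\int_{-a_2}^{a_1}(\cosh t-1)\,dt,$$

which are the stated limits. ∎
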